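# A short convergence proof for the simplicial algorithm with ω-k-section

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuno and Ishihama proved that their simplicial algorithm with ω-k-section converges when it maximizes a strictly convex function on a polytope with nonempty interior. We give a shorter proof under the same assumptions, for every $k\in\{2,\dots,n+1\}$. It rests on one perturbation of the relaxed solution and on the definition of an extreme point, and uses neither linear programming duality nor the bounded convergence principle. For $k=n+1$, the same perturbation gives convergence without strict convexity.

**Key words:** Global optimization, strictly convex maximization, branch-and-bound, simplicial algorithm, ω-k-section, extreme point.

## 1 Introduction

The simplicial algorithm of Horst [1] maximizes a convex function by covering the feasible set with simplices and solving a linear program on each of them. Its convergence is easy to establish if nested simplices shrink to a point. They need not do so under ω-subdivision, which splits a simplex at the solution of its linear program. Locatelli and Raber [7] settled the convergence under this rule in 2000. Kuno and Buckland [4] gave a simpler proof for a modified relaxation, at the price of a small infeasibility in the output, and introduced ω-bisection. Kuno and Ishihama [6] removed the infeasibility and extended ω-bisection to ω-k-section, which creates at most $k$ subsimplices at a time (see also their earlier report [5]). Their main result, Theorem 4.4 with Corollary 4.5 of [6], is that this algorithm converges if the objective function is strictly convex. Kuno [3] later studied a different algorithm, with another bounding process and subdivision rule. We know of no later simplification of the proof in [6].

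That proof constructs affine overestimators from the dual linear program, bounds their slopes, and applies the bounded convergence principle [2]. It then passes through an auxiliary nonconvex minimization problem, a second limiting argument, and an induction over the vertices.

We replace this chain by one geometric fact. Call a vertex *active* if it has positive weight in the solution of the linear program. Along nested simplices, and under strict convexity, every limit of active vertices is an extreme point of the intersection of the simplices, and so is every limit of subdivision points. The ω-k-section rule then leaves no room for two distinct limit vertices of positive weight, and convergence follows.

Some ingredients have precedents. Our Lemma 3.2 is a primal counterpart of Lemmas 3.2 and 3.4 of [6], whose slope bound descends from the nondegeneracy condition of Tuy [8]. Our Lemma 3.3 is the counting idea behind Lemma 3.6 of [6]. The idea of locating limits of subdivision points at vertices of the limit simplex occurs in Tuy's treatment of simplicial subdivisions [9] and, as we recall it, in the analysis of Locatelli and Raber [7]. What we add is the direct proof of extremality in Lemma 4.1 and its use in Lemma 4.2. No result of these works is assumed.

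Section 2 fixes the setting, and Section 3 derives the properties of the relaxation. Section 4 states the algorithm and proves the theorem. Section 5, which the theorem does not need, treats merely convex functions, and Section 6 concludes.

## 2 Convex maximization and simplicial subdivision

Let $f$ be a convex, hence continuous, function on an open convex set $S\subset\mathbb R^n$. We wish to find

$$
f^*=\max\{f(\mathbf x)\mid \mathbf x\in D\},\qquad D=\{\mathbf x\in\mathbb R^n\mid \mathbf{Ax}\le\mathbf b\}. \tag{1}
$$

The standing assumptions are those of [6]:

- **(A1)** $D\subset\Delta^1\subset S$ for a given $n$-simplex $\Delta^1$.
- **(A2)** $D$ contains a closed ball of some radius $\gamma>0$ centered at $\mathbf 0$.
- **(A3)** $f\ge0$ on $\Delta^1$.

Fix $\delta\in(0,1)$ with $(1+\delta)\Delta^1\subset S$. Let $U$ be the maximum of $f$ on $(1+\delta)\Delta^1$, a set which contains $\Delta^1$. Fix any constant

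$$
M>0\quad\text{with}\quad M\ge U/\delta. \tag{2}
$$

In [6], $M$ is required to be at least $(U/\delta)\max_{\mathbf x\in\Delta^1}\|\mathbf x\|/\operatorname{dist}(\mathbf 0,\partial\Delta^1)$. This is at least $U/\delta$, and $U>0$ when $f$ is strictly convex. Thus (2) covers every choice allowed in the main theorem of [6].

For an $n$-simplex $\Delta=\operatorname{conv}\{\mathbf v_1,\dots,\mathbf v_{n+1}\}\subset\Delta^1$, let $g$ be the affine function that equals $f$ at the vertices. By convexity, $f\le g$ on $\Delta$.

Let $\mathbf u$ be a convex combination, with positive weights, of the vertices $\mathbf v_j$, $j\in K$. To *subdivide $\Delta$ via $\mathbf u$* is to form one child for each $j\in K$ by replacing $\mathbf v_j$ with $\mathbf u$, which inherits the index $j$. The children are $n$-simplices whose union is $\Delta$. If $|K|=1$, the only child is a copy of $\Delta$.

## 3 The relaxation and its active vertices

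The relaxation associated with $\Delta$ in [6] is the linear program

$$
(\mathrm{PL})\quad\left|\ \begin{array}{ll}
\text{maximize}&\sum_j\lambda_jf(\mathbf v_j)-M\tau\\[2pt]
\text{subject to}&\sum_j\lambda_j\mathbf v_j\in D,\quad \sum_j\lambda_j+\tau=1,\quad\boldsymbol\lambda\ge\mathbf 0,\quad\tau\ge0.
\end{array}\right.
$$

Its feasible set is compact and contains $(\mathbf 0,1)$. Fix any optimal solution $(\boldsymbol\lambda,\tau)$, denote the optimal value by $\beta$, and put

$$
\boldsymbol\omega=\sum_j\lambda_j\mathbf v_j\in D,\qquad J=\{j\mid\lambda_j>0\}.
$$

The vertices $\mathbf v_j$, $j\in J$, are the *active* vertices of $\Delta$. Note that $\beta\le U$. The first lemma explains the choice of $M$.

**Lemma 3.1.**

(a) *If $\mathbf x\in D\cap\Delta$, then $f(\mathbf x)\le\beta$ and $\tau\le\delta$.*

(b) *If $\mathbf v\in\Delta^1$ and $t\in[0,1]$, then $f(\mathbf v)-Mt\le f((1-t)\mathbf v)$.*

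*Proof.* (a) The barycentric coordinates of $\mathbf x$, with zero slack, are feasible for (PL). Hence $0\le f(\mathbf x)\le g(\mathbf x)\le\beta\le U-M\tau$, which also gives $\tau\le U/M\le\delta$.

(b) By convexity on the line through $\mathbf 0$ and $\mathbf v$,

$$
f(\mathbf v)-f((1-t)\mathbf v)\le\frac t\delta\bigl[f((1+\delta)\mathbf v)-f(\mathbf v)\bigr]\le\frac{tU}\delta\le Mt.\qquad\square
$$

The next lemma says that $g$ cannot rise steeply from an active vertex, however thin the simplex is. Let $C=(U+M)/\gamma$.

**Lemma 3.2.** *If $\mathbf v_q$ is an active vertex of $\Delta$, then*

$$
g(\mathbf x)\le f(\mathbf v_q)+C\|\mathbf x-\mathbf v_q\|,\qquad\forall\mathbf x\in\Delta.
$$

*Proof.* Eliminating $\tau$ shows that $\boldsymbol\lambda$ maximizes $\sum_j\lambda_j(f(\mathbf v_j)+M)$ subject to $\sum_j\lambda_j\mathbf v_j\in D$, $\sum_j\lambda_j\le1$ and $\boldsymbol\lambda\ge\mathbf 0$, and that the maximum is $\beta+M$.

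We move the weight of $\mathbf v_q$ to $\mathbf x$ and rescale. Let $\boldsymbol\xi$ be the barycentric coordinates of $\mathbf x$, let $\mathbf e_q$ be the $q$th unit vector, and put

$$
s=\frac{\lambda_q\|\mathbf x-\mathbf v_q\|}\gamma,\qquad
\boldsymbol\lambda'=\frac{\boldsymbol\lambda+\lambda_q(\boldsymbol\xi-\mathbf e_q)}{1+s}.
$$

Then $\boldsymbol\lambda'\ge\mathbf 0$ and $\sum_j\lambda'_j\le1$. Also, $\lambda_q(\mathbf x-\mathbf v_q)=s\mathbf z$ for some $\mathbf z$ with $\|\mathbf z\|\le\gamma$, so $\sum_j\lambda_j'\mathbf v_j=(\boldsymbol\omega+s\mathbf z)/(1+s)\in D$ by (A2). Thus $\boldsymbol\lambda'$ is feasible, and

$$
\frac{\beta+M+\lambda_q\,(g(\mathbf x)-f(\mathbf v_q))}{1+s}\le\beta+M.
$$

This gives $\lambda_q(g(\mathbf x)-f(\mathbf v_q))\le s(\beta+M)\le\lambda_qC\|\mathbf x-\mathbf v_q\|$. Divide by $\lambda_q>0$. $\square$

### NESTED SIMPLICES

By a *branch* we mean an infinite sequence of $n$-simplices $\Delta^1\supset\Delta^2\supset\cdots$ in which $\Delta^{i+1}$ arises from $\Delta^i$ by replacing an active vertex with a point $\mathbf u^i\in\Delta^i$. A superscript $i$ marks the objects belonging to $\Delta^i$. We write

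$$
\Delta^\infty=\bigcap_{i\ge1}\Delta^i .
$$

**Lemma 3.3.** *On a branch, for all but at most $n+1$ indices $i$, the point $\mathbf u^i$ is an active vertex of $\Delta^{p(i)}$ for some $p(i)>i$.*

*Proof.* Each of the $n+1$ vertex positions has at most one occupant that is never replaced. Every other $\mathbf u^i$ is replaced at some later step $p(i)$, and only active vertices are replaced. $\square$

## 4 Convergence of the algorithm with ω-k-section

In this section we add the remaining assumption of [6]:

- **(A4)** $f$ is strictly convex.

**Lemma 4.1.** *On a branch, the following are extreme points of $\Delta^\infty$:*

(a) *every limit $\mathbf w=\lim_r\mathbf w^r$, where $\mathbf w^r$ is an active vertex of $\Delta^{i_r}$ and $i_r\to\infty$;*

(b) *every accumulation point of $\{\mathbf u^i\}$.*

*Proof.* (a) Since the simplices are closed and nested, $\mathbf w\in\Delta^\infty$. Suppose $\mathbf w=(\mathbf x+\mathbf y)/2$ with $\mathbf x,\mathbf y\in\Delta^\infty$. The function $g^{i_r}$ is affine and overestimates $f$ on $\Delta^\infty$, so Lemma 3.2 gives

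$$
\frac{f(\mathbf x)+f(\mathbf y)}2\le g^{i_r}(\mathbf w)\le f(\mathbf w^r)+C\|\mathbf w-\mathbf w^r\|\to f(\mathbf w).
$$

By (A4), $\mathbf x=\mathbf y$.

(b) By Lemma 3.3, such a point is a limit of the kind in (a). $\square$

We now recall the ω-k-section rule of [6]. Fix $k\in\{2,\dots,n+1\}$, and let $\Delta^i$ satisfy $\tau^i\le\delta$, so that $J^i\ne\emptyset$. For each $K\subset J^i$ with $|K|=\min\{k,|J^i|\}$, put

$$
\mathbf u^i_K=\frac{\sum_{j\in K}\lambda^i_j\mathbf v^i_j}{\sum_{j\in K}\lambda^i_j},\qquad
\rho^i_K=\min_{j\in K}\|\mathbf v^i_j-\mathbf u^i_K\|. \tag{3}
$$

The rule chooses any such set $K^i$ that maximizes $\rho^i_K$, and subdivides $\Delta^i$ via $\mathbf u^i=\mathbf u^i_{K^i}$. Since $K^i\subset J^i$, every infinite sequence of successive children of $\Delta^1$ is a branch.

**Lemma 4.2.** *On a branch generated by ω-k-section, with $\tau^i\le\delta$ for all $i$,*

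$$
\liminf_{i\to\infty}\bigl(\beta^i-f(\boldsymbol\omega^i)\bigr)\le0.
$$

*Proof.* Pass to a subsequence along which $J^i=J$ and $K^i=K$ are constant and

$$
\mathbf v^i_j\to\mathbf v_j\ \ (j=1,\dots,n+1),\qquad\boldsymbol\lambda^i\to\boldsymbol\lambda,\qquad\tau^i\to\tau,\qquad\mathbf u^i\to\mathbf u.
$$

By Lemma 4.1, $\mathbf u$ and all $\mathbf v_j$, $j\in J$, are extreme points of $\Delta^\infty$. As $\mathbf u\in\operatorname{conv}\{\mathbf v_j\mid j\in K\}$, it must equal one of these $\mathbf v_j$. Hence $\rho^i_K\to0$.

Suppose that $\lambda_p,\lambda_q>0$ and $\mathbf v_p\ne\mathbf v_q$. Then $p,q\in J$ and $|K|=\min\{k,|J|\}\ge2$, so there is a set $K'\subset J$ with $|K'|=|K|$ that contains $p$ and $q$. By (3), $\mathbf u^i_{K'}$ converges to a convex combination of points of $\Delta^\infty$ in which $\mathbf v_p$ and $\mathbf v_q$ both have positive weight. This limit is not extreme, so it differs from every $\mathbf v_j$, $j\in K'$. Thus $\rho^i_{K'}$ has a positive limit, contradicting $\rho^i_{K'}\le\rho^i_K\to0$.

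Therefore all $\mathbf v_j$ with $\lambda_j>0$ equal a single point $\mathbf v$; at least one such $j$ exists because $\tau\le\delta<1$. Consequently $\boldsymbol\omega^i\to(1-\tau)\mathbf v$, and by (A3) and Lemma 3.1(b),

$$
\lim\beta^i=(1-\tau)f(\mathbf v)-M\tau\le f((1-\tau)\mathbf v)=\lim f(\boldsymbol\omega^i).\qquad\square
$$

For a tolerance $\varepsilon\ge0$, the algorithm of [6] runs as follows. A subscript $\Delta$ marks the results of solving (PL) on $\Delta$.

**Algorithm.** Start with $\mathscr P=\emptyset$, $\mathscr T=\{\Delta^1\}$ and the incumbent $\mathbf 0$. For $i=1,2,\dots$, do the following.

1. Solve (PL) for each $\Delta\in\mathscr T$. If $\tau_\Delta>\delta$, discard $\Delta$. Otherwise add $\Delta$ to $\mathscr P$, and make $\boldsymbol\omega_\Delta$ the incumbent if it has a larger value of $f$. Call the resulting incumbent $\mathbf x^i$, and put $\alpha^i=f(\mathbf x^i)$.
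2. Delete from $\mathscr P$ every $\Delta$ with $\beta_\Delta<\alpha^i+\varepsilon$. If $\mathscr P=\emptyset$, stop and return $\mathbf x^*=\mathbf x^i$.
3. Remove from $\mathscr P$ a simplex with the largest $\beta_\Delta$, and call it $\Delta^i$. Subdivide it by ω-k-section, and let $\mathscr T$ be the set of its children.

Here the superscript counts iterations, so the selected simplices $\Delta^i$ need not be nested.

**Theorem 4.3** (Kuno–Ishihama [6, Theorem 4.4 and Corollary 4.5]). *Assume (A1)–(A4) and (2), and let $k\in\{2,\dots,n+1\}$.*

(a) *Let $\varepsilon=0$. If the algorithm stops, $\mathbf x^*$ is optimal for (1). Otherwise $f(\mathbf x^i)\to f^*$, and every accumulation point of $\{\mathbf x^i\}$ is optimal.*

(b) *Let $\varepsilon>0$. Then the algorithm stops after finitely many iterations with $\mathbf x^*\in D$ and $f(\mathbf x^*)\ge f^*-\varepsilon$.*

*Proof.* All incumbents lie in $D$, and $\alpha^i$ is nondecreasing. Children cover their parent, and by Lemma 3.1(a) the simplices discarded in Step 1 miss $D$. By the same lemma, after the deletions in Step 2, every $\mathbf x\in D$ either satisfies $f(\mathbf x)\le\alpha^i+\varepsilon$ or lies in some $\Delta\in\mathscr P$ with $f(\mathbf x)\le\beta_\Delta$. So if the algorithm stops, then $f^*\le f(\mathbf x^*)+\varepsilon$.

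Suppose that it does not stop. Then for every $i$,

$$
f(\boldsymbol\omega^i)\le\alpha^i\le f^*\le\max\{\alpha^i+\varepsilon,\beta^i\}=\beta^i. \tag{4}
$$

The selected simplices, one node for each iteration, form an infinite tree in which every node has at most $k$ children. By König's lemma, this tree contains a branch. Applying Lemma 4.2 to that branch and using (4), we obtain

$$
\max\{\varepsilon,\ f^*-\lim_i\alpha^i\}\le\liminf_{i\to\infty}(\beta^i-\alpha^i)\le0 .
$$

Hence $\varepsilon=0$ and $f(\mathbf x^i)\to f^*$. Since $D$ is closed and $f$ is continuous, every accumulation point of $\{\mathbf x^i\}$ is optimal. $\square$

## 5 Convergence without strict convexity

Theorem 3.5 of [6] does not assume (A4). It states that $\liminf_i(g^i(\mathbf u^i)-f(\mathbf u^i))=0$ if each $\mathbf u^i$ lies in the face spanned by the active vertices of $\Delta^i$. Such subdivisions replace only active vertices, so the next result contains that theorem, with a limit in place of the lower limit.

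**Proposition 5.1.** *Under (A1)–(A3) and (2), $g^i(\mathbf u^i)-f(\mathbf u^i)\to0$ on every branch.*

*Proof.* The differences are nonnegative and $\Delta^1$ is compact. It therefore suffices to show that $\limsup_{\ell\in I}g^\ell(\mathbf u^\ell)\le f(\mathbf u)$ whenever $\mathbf u^\ell\to\mathbf u$ along an infinite index set $I$.

Take a large $i\in I$, and let $p=p(i)$ be as in Lemma 3.3. For $\ell\ge p$ we have $g^\ell\le g^p$ on $\Delta^\ell$, since this holds at its vertices. By Lemma 3.2,

$$
g^\ell(\mathbf u^\ell)\le g^p(\mathbf u^\ell)\le f(\mathbf u^i)+C\|\mathbf u^\ell-\mathbf u^i\|.
$$

Let $\ell\to\infty$ and then $i\to\infty$, both in $I$. $\square$

**Corollary 5.2.** *For $k=n+1$, that is, for ω-subdivision, Theorem 4.3 holds without (A4).*

*Proof.* In this case $K^i=J^i$ and $\boldsymbol\omega^i=(1-\tau^i)\mathbf u^i$. By (A3) and Lemma 3.1(b),

$$
\beta^i=(1-\tau^i)g^i(\mathbf u^i)-M\tau^i\le g^i(\mathbf u^i)-f(\mathbf u^i)+f(\boldsymbol\omega^i).
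$$

So Proposition 5.1 yields the conclusion of Lemma 4.2. The proof of Theorem 4.3 uses (A4) only through that lemma. $\square$

## 6 Concluding remark

The proof is short because the extremality in Lemma 4.1 does two jobs. For the limit of the subdivision points, it forces the largest of the distances $\rho^i_K$ to tend to zero. For the limits of the active vertices, it keeps one of those distances away from zero unless all the weight gathers at a single point. The auxiliary minimization problem and the induction of [6] then become unnecessary, while Lemma 3.2 takes the place of the dual analysis. We have not addressed whether (A4) can be dropped when $k\le n$.

## References

[1] Horst, R., "An algorithm for nonconvex programming problems", *Mathematical Programming* **10** (1976), 312–321.

[2] Horst, R., and H. Tuy, *Global Optimization: Deterministic Approaches*, 3rd ed., Springer-Verlag (Berlin, 1996).

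[3] Kuno, T., "A modified simplicial algorithm for convex maximization based on an extension of ω-subdivision", *Journal of Global Optimization* **71** (2018).

[4] Kuno, T., and P.E.K. Buckland, "A convergent simplicial algorithm with ω-subdivision and ω-bisection strategies", *Journal of Global Optimization* **52** (2012), 371–390.

[5] Kuno, T., and T. Ishihama, "A simplicial algorithm with ω-ksections and its convergence", *RIMS Kôkyûroku* **1879** (2014), 97–106.

[6] Kuno, T., and T. Ishihama, "A generalization of ω-subdivision ensuring convergence of the simplicial algorithm", *Computational Optimization and Applications* **64** (2016). Results are numbered as in the manuscript revised on December 4, 2015.

[7] Locatelli, M., and U. Raber, "On convergence of the simplicial branch-and-bound algorithm based on ω-subdivisions", *Journal of Optimization Theory and Applications* **107** (2000), 69–79.

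[8] Tuy, H., "Normal conical algorithm for concave minimization over polytopes", *Mathematical Programming* **51** (1991), 229–245.

[9] Tuy, H., *Convex Analysis and Global Optimization*, Kluwer (Dordrecht, 1998).
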